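# What Survives the Fall: Optimal Retention of Progress under Late Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine workers can wait until a model is trained before they attack. We determine how much of the progress made in $\tau$ clean iterations can be kept by a server that does not know $\tau$ and continues to learn. For smooth convex objectives in $d$ dimensions and a fixed number of workers, the best possible guarantee is $\tau^{-\min\{1/2,\,4/(d+3)\}}$, up to logarithmic factors. The attack-free rate can therefore be kept exactly when $d\le5$, and in high dimension the warm-up must be exponentially long to help. The lower bound holds for every server algorithm and needs one randomly chosen Byzantine worker per iteration. The upper bound holds even if all workers turn Byzantine. We also give nearly matching bounds for servers that receive raw data or keep several checkpoints.

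## 1 INTRODUCTION

Xie, Koyejo and Gupta (2019) showed that coordinate-wise median and Krum, two standard defenses for distributed Stochastic Gradient Descent (SGD), can be made to move uphill. In their opening experiment, training runs undisturbed for 100 epochs. The attack then begins, and the trained model is lost. They asked for defenses under which the loss does not increase in this way.

In their threat model, the attackers are omniscient and the faulty workers change between iterations. Some error is then unavoidable if the attack is present from the start. This does not explain the loss of a model that was already good. A server that knew when the attack began could stop at that moment and keep the attack-free accuracy.

This paper asks whether a server that does not know that moment can do as well. It must keep improving while the workers are honest, and it must not give up its gains when they are not. We call the accuracy that it can guarantee forever, after $\tau$ clean iterations, its *retention rate*.

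The obstacle is geometric. A server that keeps learning must be willing to move to any point that may still be the minimizer. It can do so safely only if it has already checked that *all* such points are good. Finding one good point has a dimension-free cost, but checking all the candidates does not.

With $m$ workers, of which $q$ may be Byzantine, our contributions are:

- **An attack on every algorithm.** Any algorithm that converges without attack can be driven, after $\tau$ clean iterations, to excess loss $\Omega\big(\frac qm(m\tau)^{-4/(d+3)}\big)$ on a smooth convex problem (Theorem 2). For $m\tau\le2^d$ this is $\Omega(q/m)$, essentially the error with no warm-up at all.
- **A matching defense.** In each fixed dimension, and for $\tau\ge m$, the rate $\tilde O\big((m\tau)^{-\min\{1/2,\,4/(d+3)\}}\big)$ is retained against any number of attackers (Theorem 1).
- **The value of two stronger protocols.** If the workers send their raw data, the optimal rate is the uniform convergence rate $\sqrt{d/(m\tau)}$, once this is below $q/m$ (Theorem 3). If the server may return several models after $T$ iterations, then in high dimension $\Theta(\log T/\log\log T)$ of them are necessary and sufficient to lose only a polylogarithmic factor (Theorem 4).

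## 2 RELATED WORK

Blanchard et al. (2017) and Yin et al. (2018) analyze Krum and coordinate-wise median. El Mhamdi et al. (2018), Baruch et al. (2019) and Xie et al. (2019) attack particular aggregation rules. Karimireddy et al. (2021) prove an error floor for permutation-invariant algorithms.

Convergence can be restored when the faulty set is fixed (Alistarh et al., 2018; Karimireddy et al., 2021), when it changes in a sublinear number of rounds (Dorfman et al., 2024), or when the total number of corrupted gradients is bounded (Jiang et al., 2026). Shi et al. (2025), Gaucher et al. (2026) and Ruan et al. (2026) give tight error floors under heterogeneity. These bounds do not improve with the length of a clean initial period. We know of no earlier bounds on the retention rate.

Several of our tools are classical. Intersecting confidence sets goes back to Darling and Robbins (1967) and Lepski (1990). The number $h^{-(d-1)/2}$ of disjoint caps of depth $h$ governs the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975). It also produces a threshold between dimensions five and six for least squares estimation of such bodies (Kur et al., 2020). Lemma 1 is a variant of the economical coverings of Arya et al. (2023), for which we give a short proof. The construction in Theorem 3 follows the idea of Feldman's (2016) lower bound for uniform convergence.

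## 3 PRELIMINARIES

### 3.1 STOCHASTIC OPTIMIZATION

A *problem* is to minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$, where each $f(\cdot;z)$ is continuously differentiable. We assume that $F$ is convex and 1-smooth, and that it has a minimizer $x^*$ in the closed unit ball $X$. The stochastic gradients are unbiased and have light tails:
$$\mathbb E\exp\big(\|\nabla f(x;z)-\nabla F(x)\|^2\big)\le e\qquad\text{for all }x.\tag{1}$$
Write $\Delta(x)=F(x)-F(x^*)$. On $X$ we have $\Delta\le2$ and $\|\nabla F\|\le2$.

In iteration $t$, the server sends a point $x_i^t\in\mathbb R^d$ to each worker $i\in[m]$. The correct reply is $\nabla f(x_i^t;z_i^t)$, for a fresh sample $z_i^t$. The server then publishes a model $\hat x^t$. An *algorithm* is any randomized rule that chooses the queries and models from the history of replies. This includes all aggregation rules, momentum on the reported gradients, and reputation scores.

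We use one standard fact (Dekel et al., 2012). With $m$ honest workers, $N$ iterations of averaged SGD projected on $X$ return a point with
$$\mathbb E\Delta\le C\big(N^{-1}+(mN)^{-1/2}\big).\tag{2}$$

### 3.2 THREAT MODEL

We add a starting time to the threat model of Xie et al. (2019).

**Definition 1 (Late attack).** In an attack with *warm-up* $\tau\ge1$, all replies in iterations $1,\dots,\tau$ are correct. In each later iteration, up to $q$ replies are arbitrary, where $1\le q\le m$. The attackers know the problem and the samples drawn so far, and the faulty indices may change. The server does not know $\tau$.

**Definition 2 (Retention).** An algorithm has *retention rate* $\mathcal E(\cdot)$ if, for every problem, every $\tau$, and every attack with warm-up $\tau$,
$$\Pr\Big[\sup_{t\ge\tau}\Delta(\hat x^t)\le\mathcal E(\tau)\Big]\ge0.9.$$
It is *convergent* if, without attack, $\liminf_{t}\Pr[\Delta(\hat x^t)\le\gamma]\ge0.9$ for every problem and every $\gamma>0$.

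The attackers may choose to do nothing. Hence an algorithm whose retention rate tends to zero is convergent.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $m,\ q$ | Numbers of workers and of Byzantine workers |
| $\tau,\ n=m\tau$ | Numbers of clean iterations and of clean gradients |
| $p$ | The exponent $\max\{2,(d+3)/4\}$ |
| $c,\ C$ | Positive absolute constants, which may change between lines |
| $C_d$ | A constant that depends only on $d$ |
| $\Pi_M$ | Euclidean projection on the set $M$ |

## 4 DEFENSE TECHNIQUES

### 4.1 CERTIFIED SETS

Call a set *$\epsilon$-certified* if it contains $x^*$ and $\Delta\le\epsilon$ at all of its points. Suppose that the server computes sets $\mathcal C_1,\mathcal C_2,\dots$ at fixed times.

**Definition 3 (Nesting).** Let $\mathcal K_0=X$. Let $\mathcal K_j=\mathcal K_{j-1}\cap\mathcal C_j$ if this set is nonempty, and $\mathcal K_j=\mathcal K_{j-1}$ otherwise. The server always publishes a point of the latest $\mathcal K_j$.

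If $\mathcal C_1,\dots,\mathcal C_j$ all contain $x^*$, then $\mathcal K_j\subseteq\mathcal C_j$. Every later model then lies in $\mathcal C_j$, whatever the workers send. It remains to compute certified sets from few honest gradients.

### 4.2 A NET FOR CONVEX BODIES

By John's theorem, every convex body $Q\subset\mathbb R^d$ can be translated so that $E\subseteq Q\subseteq dE$ for an ellipsoid $E$ centered at the origin. We then call $Q$ *centered*. A centered body satisfies $-Q\subseteq dQ$.

**Lemma 1.** *Let $Q$ be centered and let $\rho,\lambda\in(0,1/2]$. There is a set $Z\subset Q$ with*
$$|Z|\le C_d\,\lambda^{-d}\rho^{-(d-1)/2}\log(2/\rho)$$
*such that every $x\in(1-\rho)Q$ lies in the convex hull of $Z\cap\big((1-\lambda)x+\lambda Q\big)$.*

*Proof.* After a linear map, $E$ is the unit ball. The interior of $Q$ has a self-concordant barrier $\phi$ with parameter $\vartheta\le Cd$ (Nesterov and Nemirovskii, 1994). Its Hessian is positive definite. Writing $\|v\|_x^2=v^\top\nabla^2\phi(x)v$, it has the following standard properties.

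1. If $\|y-x\|_x\le a<1$, then $y$ is interior to $Q$, and $(1-a)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-a)$ for all $v$.
2. $\langle\nabla\phi(x),y-x\rangle\le\vartheta$ for all $y\in Q$.

Let $\nu$ be the measure with density $\sqrt{\det\nabla^2\phi}$. For $j\ge0$, consider the shell $A_j=(1-2^{-j-1})Q\setminus(1-2^{-j})Q$. Its volume is at most $C_d2^{-j}$. The ball of radius $2^{-j-1}$ around any point of $A_j$ lies in $Q$, so property 2 gives $\|\nabla\phi\|\le2^{j+1}\vartheta$ on $A_j$. Since $\nabla\phi$ is injective, Cauchy–Schwarz and a change of variables give
$$\nu(A_j)^2\le\operatorname{vol}(A_j)\int_{A_j}\det\nabla^2\phi=\operatorname{vol}(A_j)\operatorname{vol}\big(\nabla\phi(A_j)\big)\le C_d2^{j(d-1)}.$$
Summing over the shells, $\nu\big((1-\rho/4)Q\big)\le C_d\rho^{-(d-1)/2}\log(2/\rho)$.

Write $E(z,a)=\{y:\|y-z\|_z\le a\}$. By property 1, $E(z,a)\subseteq(1-a)z+aQ$ for $a\le1$. Put $a=\lambda/8$. Let $Z\subset(1-\rho/2)Q$ be maximal such that the ellipsoids $E(z,a)$, $z\in Z$, are disjoint. They lie in $(1-\rho/4)Q$, and each has $\nu$-measure at least $(1-a)^da^d\operatorname{vol}(E)$. This bounds $|Z|$.

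Now take $x\in(1-\rho)Q$ and any $y$ with $\|y-x\|_x=\lambda/2$. Then $y\in(1-\rho/2)Q$, so $E(y,a)$ meets $E(z,a)$ for some $z\in Z$. Property 1 gives
$$\|z-y\|_x\le\tfrac43\|z-y\|_y\le\tfrac43\big(a+a/(1-a)^2\big)\le\lambda/2.$$
Hence $z\in E(x,\lambda)$ and $(z-x)^\top\nabla^2\phi(x)(y-x)\ge0$. The direction of $y-x$ was arbitrary, so no hyperplane strictly separates $x$ from the finite set $Z\cap E(x,\lambda)$. Thus $x$ lies in the convex hull of this set, which is contained in $(1-\lambda)x+\lambda Q$. ∎

### 4.3 GROWING A CERTIFIED SET

Gradients measure differences of function values, and they do so cheaply over short distances. Let $y,z\in X$ with $\|y-z\|\le\ell$. Query a uniformly random point of the segment between them, and take the inner product of the reply with $y-z$. The result has mean $F(y)-F(z)$, and by (1) it is sub-Gaussian with parameter $C\ell$. Therefore
$$\big\lceil C\ell^2\epsilon^{-2}\log(2/\delta)\big\rceil\tag{3}$$
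queries estimate $F(y)-F(z)$ within $\epsilon$, with probability at least $1-\delta$.

Fix $\epsilon,\lambda\in(0,1/2]$, and let $S=\{x\in X:\Delta(x)\le\epsilon\}$. The following step pushes a body $Q\subseteq X$ outward wherever $F$ stays small. When the push $H$ is small, it needs many test points, but each test is cheap.

> **Algorithm 1: Grow$(Q,H)$**
> 1. Move the origin so that $Q$ is centered. The sets $X$ and $S$ stay in place.
> 2. Take the net $Z$ of Lemma 1 with $\rho=H/(1+2H)$. Put $\theta=(1+2H)/(1+2\lambda H)$.
> 3. For each $z\in Z$ with $\theta z\in X$, estimate $F(\theta z)-F(z)$ within $\epsilon$. Accept $\theta z$ if the estimate is at most $3\epsilon$.
> 4. Return the convex hull $Q'$ of $Q$ and the accepted points.

**Lemma 2.** *Suppose that $0<H\le d+1$, that all estimates are accurate, and that $(2d+3)\lambda\max_Q\Delta\le\epsilon$. Then $Q\subseteq Q'\subseteq X$, and:*

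*(a) $\max_{Q'}\Delta\le\max_Q\Delta+4\epsilon$;*

*(b) in the centered coordinates, $y/(1+2\lambda H)\in Q'$ for every $y\in S\cap(1+H)Q$.*

*Proof.* An accepted point has $F(\theta z)\le F(z)+4\epsilon$, so (a) follows from convexity.

For (b), put $x=y/(1+2H)\in(1-\rho)Q$. Consider a net point $z=(1-\lambda)x+\lambda w$ with $w\in Q$. The choice of $\theta$ gives
$$\theta z=(1-\theta\lambda)y+\theta\lambda w,\qquad 1-\theta\lambda=\frac{1-\lambda}{1+2\lambda H}>0.$$
Thus $\theta z\in X$. Since $\theta\le2d+3$, convexity gives $\Delta(\theta z)\le2\epsilon$. Hence $F(\theta z)-F(z)\le2\epsilon$, and $\theta z$ is accepted. By Lemma 1, $x$ is a convex combination of such net points. So $\theta x=y/(1+2\lambda H)$ lies in $Q'$. ∎

**Theorem 1.** *For all $d$ and $m$, there is an algorithm that, even for $q=m$, has retention rate*
$$\mathcal E(\tau)=C_d\log^{C_d}(2m\tau)\Big(\tau^{-1}+(m\tau)^{-\min\{1/2,\;4/(d+3)\}}\Big).$$

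*Proof.* We first build a certified set for a given $\epsilon\in(0,1/2]$. Put $\gamma=1/(4d+4)$, and let $J_1$ be the least integer with $(1+\gamma^d)^{J_1}>\epsilon^{-d}$. Set
$$J_2=\lceil\tfrac12\log_2(1/\epsilon)\rceil,\qquad J=J_1+J_2\le C_d\log(2/\epsilon),\qquad\lambda=\frac1{(2d+3)(4J+3)}.$$
Assume for now that all estimates are accurate.

**Step 1: a starting body.** Run SGD $\lceil\log_2(20/\epsilon)\rceil$ times, each time long enough that (2) gives $\mathbb E\Delta\le\epsilon/4$. With probability at least $1-\epsilon/20$, some output has $\Delta\le\epsilon/2$. Estimate $F(\cdot)-F(0)$ within $\epsilon/4$ at each output, and let $x_0$ have the smallest estimate. Then $x_0\in S$.

Start from $Q=(1-\epsilon)x_0+\epsilon X$, which contains $x_0$ and on which $\Delta\le3\epsilon$. We will call Grow $J$ times. By induction with Lemma 2(a), $\max_Q\Delta\le(4J+3)\epsilon$ throughout, so the lemma applies to every call.

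**Step 2: reaching the scale of $S$.** Call Grow $J_1$ times with $H=1$. Consider a call in which $S\not\subseteq2Q$, and let $g(y)=\min\{a\ge0:y\in aQ\}$. The convex set $S$ meets $Q$, so it contains a point with $g=2$. By Lemma 2(b), $Q'$ contains a point $y'$ with $g(y')=2/(1+2\lambda)\ge3/2$. For every $w\in Q$,
$$g\big((1-\gamma)y'+\gamma w\big)\ge\tfrac32(1-\gamma)-\gamma d>1.$$
So $Q'\setminus Q$ contains $(1-\gamma)y'+\gamma Q$, and the volume grows by a factor of at least $1+\gamma^d$.

The volume starts at $\epsilon^d\operatorname{vol}(X)$ and cannot exceed $\operatorname{vol}(X)$. Hence $S\subseteq2Q$ in some call. It follows that
$$S\subseteq Q+h(Q-Q)\tag{4}$$
with $h=1$. This inclusion does not depend on the origin, and it persists as $Q$ grows.

**Step 3: refinement.** Suppose that (4) holds with some $h\le1$. In centered coordinates, $S\subseteq(1+H)Q$ for $H=(d+1)h$. Call Grow$(Q,H)$. Since $0\in Q'$, Lemma 2(b) gives $S\subseteq Q'+2\lambda H(Q'-Q')$. As $2\lambda H\le h/2$, (4) now holds with $h/2$.

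After $J_2$ such calls, (4) holds with $h=\sqrt\epsilon$. Let $\mathcal C$ be the set of points within distance $2\sqrt\epsilon$ of $Q$. It contains $S$, and hence $x^*$. Smoothness gives $\|\nabla F\|^2\le2\Delta$, and therefore $\Delta(x+w)\le2\Delta(x)+\|w\|^2$. So $\mathcal C$ is $(8J+10)\epsilon$-certified.

**Step 4: cost.** There are at most $(2/\epsilon)^{C_d}$ estimates. Taking $\log(2/\delta)=C_d\log(2/\epsilon)$ in (3) makes all of them accurate with probability at least $1-\epsilon/20$.

Every call has $\sqrt\epsilon\le H\le d+1$, and its segments have length at most $2(\theta-1)\le4H$. By Lemma 1 and (3), up to a factor $C_d\log^{C_d}(2/\epsilon)$, a call uses
$$H^{-(d-1)/2}\cdot H^2\epsilon^{-2}=H^{(5-d)/2}\epsilon^{-2}\le C_d\,\epsilon^{-p}\tag{5}$$
queries. The queries of one call do not depend on each other, so the workers share them. Including Step 1, the construction takes at most
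$$C_d\log^{C_d}(2/\epsilon)\,\big(\epsilon^{-1}+\epsilon^{-p}/m\big)$$
iterations, whatever the replies are. We pad it to this length. With honest workers it fails with probability at most $\epsilon/10$.

**Step 5: nesting.** Run the construction for $\epsilon=2^{-1},2^{-2},\dots$ and apply Definition 3. Suppose that exactly $j$ runs end by iteration $\tau$. With probability at least $0.9$ all of them succeed. Every model published from iteration $\tau$ on then has $\Delta\le C_d(j+1)2^{-j}$. Finally,
$$2^j\le\tau\le C_d(j+1)^{C_d}\big(2^j+2^{jp}/m\big),$$
which gives the stated rate. ∎

**Remark 1.** Equation (5) explains the role of dimension five. For $d\le5$, the shortness of the test segments compensates for their number. For $d>5$, the finest scale dominates the cost.

## 5 ATTACK TECHNIQUES

The attack uses two objectives that differ only over one cap of a ball. The true objective rises there, while the false one has its minimizer there. The server does not find the cap during the warm-up. Afterwards, the attackers make the replies look exactly like honest gradients of the false objective.

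### 5.1 EXACT IMITATION

**Lemma 3.** *Let the workers hold independent signs $s_1,\dots,s_m\in\{\pm1\}$, each with mean $\beta\in[0,q/(4m)]$. The attackers can choose $q$ indices independently of the signs, and replace those signs, so that the resulting vector is exactly uniform on $\{\pm1\}^m$.*

*Proof.* Split the workers into $q$ groups of size at most $2m/q$, and treat the groups independently. Number the members of a group $1,\dots,k$, so that $k\beta\le1/2$. Write $\ell_j=1+\beta s_j$. Choose $i\in[k]$ uniformly, and replace $s_i$ by a random sign with mean
$$\beta\Big(1-\frac{k}{\prod_{j>i}\ell_j}\Big).\tag{6}$$
The product is at least $1-k\beta\ge1/2$, so this mean lies in $[-1,1]$. The probability of obtaining a given vector $s$ is
$$\frac{2^{-k}}k\sum_{i=1}^k\Big(\prod_{j\ne i}\ell_j\Big)\Big(\ell_i-\frac{k(\ell_i-1)}{\prod_{j>i}\ell_j}\Big)=2^{-k}\Big(\prod_{j}\ell_j-\sum_{i=1}^k(\ell_i-1)\prod_{j<i}\ell_j\Big).$$
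The last sum telescopes to $\prod_j\ell_j-1$, so the probability is $2^{-k}$. ∎

#### 5.1.1 Toy Example

Take $m=3$, $q=1$ and $\beta=1/12$. Honest workers produce $(+,+,+)$ with probability $(13/24)^3\approx0.159$. Suppose that the two honest signs are positive. By (6), a Byzantine worker in position 1, 2 or 3 uses the mean $-263/2028$, $-23/156$ or $-1/6$, respectively. The probability of $(+,+,+)$ becomes
$$\frac13\Big(\frac{13}{24}\Big)^2\cdot\frac12\Big(\frac{1765}{2028}+\frac{133}{156}+\frac56\Big)=\frac18.$$

### 5.2 HIDDEN CAPS

Fix a dimension $k$, a radius $r\in(0,1]$, a depth $h\in(0,1/2]$, and a unit vector $u\in\mathbb R^k$. Let $B$ be the ball of radius $r$ around the origin, and let
$$B_u=\{x\in B:\langle u,x\rangle\le(1-h)r\}.$$
Let $\psi(a)=a^2/2$ for $a\le hr$, and $\psi(a)=hra-(hr)^2/2$ otherwise. For a closed convex set $M$, put $W_M=\psi(\operatorname{dist}(\cdot,M))$. This is the Moreau envelope of $hr\operatorname{dist}(\cdot,M)$, so it is convex, 1-smooth and $hr$-Lipschitz.

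Define $b_u=W_{B_u}-W_B\ge0$. If $\Pi_Bx\in B_u$, then $b_u(x)=0$. Such a point minimizes $b_u$, so $\nabla b_u(x)=0$ as well. Consequently
$$\|\nabla b_u(x)\|\le2hr\cdot\mathbf 1\big[\langle u,x\rangle>(1-h)\|x\|\big].\tag{7}$$
For a fixed unit vector $v$ and a uniform $u$, the standard estimate for spherical caps is
$$\Pr[\langle u,v\rangle\ge1-h]\le\tfrac12(2h-h^2)^{(k-1)/2}.\tag{8}$$

A *block* is the sample loss
$$f(x;s,\xi)=\tfrac14\big(W_B(x)+s\,b_u(x)\big)+\tfrac\eta2\|x-ru\|^2+\langle\xi,x\rangle.$$
Here $\eta\in(0,1/2]$, the sign $s$ has mean $\beta\in[0,1]$, and $\xi\sim\mathcal N(0,I_k/(8D))$ is independent of $s$, with $D\ge k$. Its expectation is
$$F_{u,\beta}(x)=\tfrac{1-\beta}4W_B(x)+\tfrac\beta4W_{B_u}(x)+\tfrac\eta2\|x-ru\|^2.$$
This function is 1-smooth and $\eta$-strongly convex. Its minimizer lies in $B$, because projecting on $B$ increases none of the three terms. The minimizer of $F_{u,0}$ is $ru$. Evaluating at $ru$ and at $(1-h)ru$ gives
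$$F_{u,\beta}(ru)=\beta h^2r^2/8,\qquad\min F_{u,\beta}\le\eta h^2r^2/2.\tag{9}$$

A sum of independent blocks on disjoint coordinates is a valid problem, provided that their dimensions add up to $D$ and their squared radii add up to at most 1. Indeed, by (7) the signs contribute noise of norm at most $1/2$. So the left side of (1) is at most $e^{1/2}(1-\frac1{2D})^{-D/2}\le\sqrt{2e}<e$.

**Lemma 4.** *Let the sample loss be a block plus an independent loss on other coordinates that does not depend on $u$ or $\beta$. Fix an algorithm. Let $P_{u,\beta}$ be the joint law of its random seed and its first $\tau$ iterations without attack. If*
$$m\tau Dr^2\Big(h^2(2h-h^2)^{(k-1)/2}+8\eta^2\Big)\le\frac1{200},\tag{10}$$
*then $\mathbb E_u\operatorname{TV}(P_{u,\beta},P_{u,0})\le0.1$ for uniform $u$.*

*Proof.* Let $P$ be the corresponding law when the block is replaced by $\frac14W_B(x)+\frac\eta2\|x\|^2+\langle\xi,x\rangle$. This law does not depend on $u$.

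At a query $x$, the reply of the true block is the Gaussian reply of this reference block, shifted by $\frac s4\nabla b_u(x)-\eta ru$. By (7) and the convexity of the Kullback–Leibler divergence, the divergence of the reference reply from the true reply is at most
$$4D\,\mathbb E_s\big\|\tfrac s4\nabla b_u(x)-\eta ru\big\|^2\le Dr^2\Big(2h^2\,\mathbf 1\big[\langle u,x\rangle>(1-h)\|x\|\big]+8\eta^2\Big).$$
Apply the chain rule to the $m\tau$ queries. Under $P$ they are independent of $u$, so (8) and (10) give $\mathbb E_u\operatorname{KL}(P\,\|\,P_{u,\beta})\le1/200$. By Pinsker's and Jensen's inequalities, $\mathbb E_u\operatorname{TV}(P,P_{u,\beta})\le1/20$. The same holds for $\beta=0$, and the triangle inequality completes the proof. ∎

### 5.3 BREAKING EVERY CONVERGENT ALGORITHM

In the *imitation attack*, the attackers apply Lemma 3 to the signs in every iteration after $\tau$. Each Byzantine worker reports the gradient of its modified sample.

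Given any history, the replies after iteration $\tau$ then have exactly the law of honest replies with $\beta=0$. Therefore the *entire* attacked run is within total variation distance $\operatorname{TV}(P_{u,\beta},P_{u,0})$ of the attack-free run with $\beta=0$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $d,m,q,\tau$ and every convergent algorithm, there are a problem and an attack with warm-up $\tau$ such that*
$$\liminf_{t\to\infty}\ \Pr\Big[\Delta(\hat x^t)\ge c\,\frac qm\,(m\tau)^{-4/(d+3)}\Big]\ge0.8.$$

*Proof.* Use one block with $k=D=d$, $r=1$ and $\beta=q/(4m)$. Put
$$y=\min\big\{\tfrac34,\ (400dn)^{-2/(d+3)}\big\},\qquad\eta=\min\Big\{\frac\beta8,\ \frac1{60\sqrt{dn}}\Big\}.$$
Choose $h\in(0,1/2]$ with $2h-h^2=y$, so that $y/2\le h\le y$. The left side of (10) is at most $1/400+1/450$. By Lemma 4, some $u$ has $\operatorname{TV}(P_{u,\beta},P_{u,0})\le0.1$. Take $F_{u,\beta}$ as the true objective, and run the imitation attack.

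By (9), $\Delta(u)\ge\beta h^2/16\ge\beta y^2/64$. So $\Delta\ge\beta y^2/100$ on a neighborhood $V$ of $u$.

The function $F_{u,0}$ is strongly convex with minimizer $u$. Since the algorithm is convergent, its attack-free run on $F_{u,0}$ has $\liminf_t\Pr[\hat x^t\in V]\ge0.9$. In the attacked run on $F_{u,\beta}$, this quantity is therefore at least $0.8$.

Finally, $(400d)^{4/(d+3)}$ is bounded uniformly in $d$, so $y^2\ge c\,n^{-4/(d+3)}$. ∎

**Corollary 1.** *Fix $d$ and a positive lower bound on $q/m$. For $\tau\ge m$, the optimal retention rate of convergent algorithms is $(m\tau)^{-\min\{1/2,\,4/(d+3)\}}$, up to logarithmic factors.*

*Proof.* For $\tau\ge m$ we have $\tau^{-1}\le n^{-1/2}$, so Theorem 1 gives the upper bound. Theorem 2 gives the lower bound for $d\ge5$. The lower bound $c\,n^{-1/2}$ is classical and needs no attack. With Gaussian noise in the first coordinate and $\eta=c\,n^{-1/2}$, the two objectives $\frac\eta2(x_1\pm1)^2$ give warm-ups within total variation distance $0.1$. Every point has excess loss at least $\eta/2$ on one of them. ∎

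**Remark 2.** For $m\tau\le2^d$, Theorem 2 gives error $\Omega(q/m)$. When $2q<m$, almost the same error is attainable with no warm-up. Average the $m-q$ replies of smallest diameter (El Mhamdi et al., 2018). The result differs from the mean of the $m$ correct gradients by at most $5q/m$ times their diameter. By (1), this diameter has expectation $O(\sqrt{\log m})$. Averaged projected SGD with this rule thus has limiting expected error $O(\frac qm\sqrt{\log m})$.

**Remark 3.** The imitation attack is an inner product manipulation. At the point $(1-h/2)u$, the true gradient is a positive multiple of $u$, while the mean reply is a negative multiple of $u$. The proof uses convergence only on strongly convex problems with symmetric noise.

**Remark 4.** Some failure probability must be allowed in Definition 2. For all $\tau$ and $h$, the attacked run is absolutely continuous with respect to the attack-free run on $F_{u,0}$. So an algorithm whose attack-free error tends to zero in probability also converges to $u$ under attack. Taking $h=1/2$, it falls to error $\Omega(q/m)$ after any warm-up, even for $d=1$.

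## 6 CASE STUDY

We examine two natural ways around Theorem 2: richer messages, and more than one output.

### 6.1 RAW DATA

Suppose that each worker sends the whole function $f(\cdot;z_i^t)$. The server can then evaluate any later model on the data from the warm-up. However, the attackers have seen these data too, and they can choose a cap on which the data are misleading.

**Theorem 3.** *Suppose that the workers send their sample losses.*

*(a) Some algorithm has retention rate $C\sqrt{(d+\log\log(4\tau))/(m\tau)}$, even for $q=m$.*

*(b) For $d\ge5$, every convergent algorithm and every $\tau$, some problem and some attack with warm-up $\tau$ give*
$$\liminf_{t\to\infty}\ \Pr\Big[\Delta(\hat x^t)\ge c\min\Big\{\frac qm,\sqrt{\frac d{m\tau}}\Big\}\Big]\ge0.8.$$

*Proof.* (a) Let $\hat F_j$ be the average of the $n_j=m2^{j-1}$ losses received by iteration $2^{j-1}$. Suppose that they are honest. By (1) and Jensen's inequality along a segment, the increment of $\hat F_j-F$ between $x$ and $y$ is sub-Gaussian with parameter $C\|x-y\|/\sqrt{n_j}$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) then bounds the oscillation of $\hat F_j-F$ on $X$ by $C(\sqrt d+a)/\sqrt{n_j}$, with probability at least $1-2e^{-a^2}$.

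With probability at least $0.9$, this oscillation is thus at most $\gamma_j=C\sqrt{(d+\log(j+1))/n_j}$ for all $j$ within the warm-up. The set $\mathcal C_j=\{x\in X:\hat F_j(x)\le\inf_X\hat F_j+\gamma_j\}$ is then $2\gamma_j$-certified. Apply Definition 3.

(b) Let $U$ be a maximal $1/4$-separated subset of the unit sphere. By (8), $N=|U|\ge4^d/2$. Take $k=d$, $r=1$ and $h=1/200$. The closed cap $\{x\in B:\langle u,x\rangle\ge1-h\}$ lies within distance $0.1$ of $u$, so these caps are disjoint for $u\in U$.

If $\Pi_Bx\notin B_u$, then $\Pi_{B_u}x$ lies on the base of the cap of $u$, and hence in every other $B_{u'}$. It follows that, for every nonempty $V\subseteq U$,
$$W_B+\sum_{u\in V}b_u=W_{\bigcap_{u\in V}B_u}.\tag{11}$$

Put $\beta=\min\{q/(4m),\frac12\sqrt{d/n}\}$ and $\eta=\beta/(4N)$. A sample consists of independent signs $(s_u)_{u\in U}$, and its loss is
$$f(x;s)=\tfrac14\Big(W_B(x)+\sum_us_ub_u(x)\Big)+\tfrac\eta2\|x\|^2+\frac\eta\beta\sum_u(s_u-\beta)\langle u,x\rangle.$$
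In the true problem, all signs have mean $\beta$. In the false problem $G_u$, the sign $s_u$ has mean zero instead.

By (11), all these objectives are 1-smooth and strongly convex. At most one $\nabla b_u$ is nonzero at any point, so the gradient noise has norm at most $h+2N\eta/\beta\le1$. The minimizer of $G_u$ is $u$. The true objective has minimizer $0$, and $\Delta(u)\ge\beta h^2/8$ for every $u\in U$.

Let $\Lambda_u$ be the likelihood ratio of the $n$ warm-up samples under $G_u$ against the true problem. Let $\bar\Lambda$ be the average of these ratios. Under the true problem they are independent, with mean 1 and second moment $(1-\beta^2)^{-n}\le e^{d/2}$.

After the warm-up, the attackers draw $u$ with probability $\Lambda_u/(N\bar\Lambda)$. From then on they apply Lemma 3 to the signs $s_u$. Compare this with the experiment in which $u$ is uniform and the algorithm runs on $G_u$ without attack. Given $u$ and the warm-up samples, the two experiments have the same law. Their total variation distance is therefore
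$$\frac12\,\mathbb E\sum_u\Big|\frac{\Lambda_u}{N\bar\Lambda}-\frac{\Lambda_u}N\Big|=\frac12\,\mathbb E|1-\bar\Lambda|\le\frac12\sqrt{e^{d/2}/N}\le0.1.$$
In the second experiment, $\hat x^t$ is within any fixed distance of $u$ with limiting probability at least $0.9$. In the first, it therefore has $\Delta(\hat x^t)\ge\beta h^2/10$ with limiting probability at least $0.8$. ∎

### 6.2 CHECKPOINTS

We return to gradient messages, and let the server output a list of $K$ models after $T\ge3m$ iterations. Call it *$A$-competitive* if the following holds for every problem and every attack with warm-up $\tau\in[m,T]$: with probability at least $0.9$, some listed model has $\Delta\le A/\sqrt{m\tau}$.

**Theorem 4.** *(a) For $A\ge C$, some $A$-competitive algorithm uses $K\le1+C\log(T/m)/\log A$ models, even for $q=m$.*

*(b) If $A\ge2$ and $d\ge C\log^2(mT)$, then every $A$-competitive algorithm, even for $q=1$, needs*
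$$K\ge\frac{c\log(T/m)}{\log\big(A\log(mT)\big)}.$$

For fixed $m$ and $A=\log^aT$ with $a>0$, both bounds are of order $\log T/\log\log T$.

*Proof.* (a) For an integer $b\ge2$, run SGD afresh in consecutive epochs that end at iterations $m,mb,mb^2,\dots$, and list the outputs. The last epoch completed within the warm-up has length at least $\max\{m,\tau/b\}/2$. By (2) and Markov's inequality, the list is $C\sqrt b$-competitive. Take the largest $b$ that $A$ allows.

(b) Choose $k=O(\log(mT))$ such that $mTk(3/4)^{(k-1)/2}\le1/100$. Put
$$R=\lceil CA\log^2(mT)\rceil,\qquad J=\Big\lfloor\frac{\log(T/m)}{2\log R}\Big\rfloor,$$
with $C$ large enough that $R\ge1920AJ\sqrt k$. Since $K\ge1$, it suffices to show that $K\ge0.8J$ when $J\ge1$. For $j\in[J]$, set
$$\tau_j=mR^{2j}\le T,\qquad\epsilon_j=(m\tau_j)^{-1/2},\qquad\eta_j=\epsilon_j/(60\sqrt k).$$

Use $J$ blocks of dimension $k$, with $D=Jk\le d$, $r=J^{-1/2}$ and $h=1/2$. Block $j$ acts on the variable $x_j\in\mathbb R^k$. It has parameter $\eta_j$ and an independent uniform direction $u_j$. In the problem $G$, all signs have mean zero. In the problem $F_j$, the sign of block $j$ has mean $\beta=1/(4m)$, and the imitation attack on that sign has warm-up $\tau_j$.

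Condition (10) holds for block $j$ with $\tau=\tau_j$. On average over the directions, the attacked run on $F_j$ is thus within total variation distance $0.1$ of the attack-free run on $G$.

Let $E_j$ be the set of points with excess loss at most $A\epsilon_j$ on $F_j$. We claim that these sets are disjoint. The objectives are separable, so the excess loss is a sum of nonnegative terms, one for each block. Let $l<j$ and $x\in E_j$. The term of block $l$ gives
$$\|x_l-ru_l\|^2\le\frac{2A\epsilon_j}{\eta_l}\le\frac{120A\sqrt k}R\le\frac{r^2}{16}.$$
Hence $\operatorname{dist}(x_l,B_{u_l})\ge r/4$. Note that $\eta_l\le\epsilon_l\le4\beta/R$. By (9), the excess loss of $x$ on $F_l$ is at least
$$\frac{\beta r^2}{128}-\frac{\eta_lr^2}8\ge\frac\beta{256J}>A\epsilon_l.$$
So $x\notin E_l$, which proves the claim.

In the run on $G$ with random directions, the list meets each $E_j$ with probability at least $0.9-0.1$. It can meet at most $K$ of these sets. Therefore $K\ge0.8J$. ∎

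### 6.3 DISCUSSION

The exponential cost comes from directions of very small curvature. Suppose that $F$ is $\mu$-strongly convex for a known $\mu$, and that $\Delta(x_0)\le\epsilon$. The ball of radius $\sqrt{2\epsilon/\mu}$ around $x_0$ is then $(4\epsilon/\mu)$-certified. In this case nesting works in every dimension, at the cost of a factor of order $1/\mu$.

Our results have limits. The bounds of Theorems 1 and 2 differ by logarithms, by constants that depend on $d$, and by the factor $q/m$. The defense of Theorem 1 establishes the optimal exponent and is not meant for large models. In the hard instances the objective is convex, but the individual sample losses are not. The attacks rely on faulty indices that change between iterations, as in Xie et al. (2019).

## 7 CONCLUSION

The loss of a trained model under a late attack is not specific to coordinate-wise median or Krum. In high dimension it can be forced on every algorithm that keeps learning, even for smooth convex objectives. In fixed dimension, the optimal retention rate has exponent $\min\{1/2,4/(d+3)\}$. Raw data reduce the dependence on dimension from exponential to linear, and geometrically spaced checkpoints are an essentially optimal way to keep a good model available. The exact dependence on $q/m$, and the optimal rate when every sample loss is convex, remain open.
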